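# Learning to Rank with Long Lists: Regret Lower Bounds and a Matching Algorithm for Convex Rewards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system displays $L$ of $N$ items, and the user clicks on the first relevant one. For rewards that are convex in the click position, Combes, Magureanu, Proutière and Laroche showed that the optimal regret is asymptotically $c(\theta)\log T$, and that exploring in the last slot attains it. That slot, however, is reached with probability exponentially small in $L$. We show how far their guarantee can be improved, assuming convex rewards and independent relevances with probabilities bounded away from 0 and 1.

We prove a finite-time lower bound for all algorithms whose regret is polynomial in $N$, $\log T$ and the inverse gap. One algorithm matches it, up to an explicit additive error, for every list length and horizon. On explicit instances with $L$ proportional to $\log T$, the two bounds have the same leading constant. This constant can be larger or smaller than $c(\theta)$ by any factor. We also show that the exponential remainder in the original guarantee is unavoidable for the original algorithm, and we replace it by a polynomial one. Finally, sorting $N$ evenly spaced items for search length has optimal regret $\Theta(N^2\log N)$ in this class at long horizons, although $c(\theta)=0$.

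**Keywords:** learning to rank; cascade model; multi-armed bandits; finite-time lower bounds

## 1. INTRODUCTION

A ranking algorithm learns about an item only when the user gets as far as that item. Deep slots are cheap places to explore, but they are seldom seen. The asymptotic theory of Combes et al. [1] is sensitive only to the first of these facts. For convex rewards, it prescribes exploration in slot $L$ alone, and its algorithm PIE($L$) attains the resulting constant $c(\theta)$.

The second fact appears in the remainder of their Theorem 2. This remainder contains a term of order $N^2L\eta^2$, where $1/\eta$ is the probability that the optimal list is read to its last slot. The effect is already large at ordinary sizes. In the first experiment of [1], with $800$ items, $10$ slots and $8\times10^4$ rounds, the last slot of the optimal list would be reached about $64$ times in total.

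This paper studies the optimal regret when $\log T$ need not be large compared with $L$. We assume throughout that rewards are convex and that relevance probabilities are bounded away from 0 and 1. The lower bounds apply to *polynomially good* algorithms, whose regret is always at most a fixed polynomial in $N$, $\log T$ and the inverse of the smallest nonzero gap $\delta$. The contributions are the following.

(i) We define an explicit quantity $\Lambda(\theta,T)$ and prove that every polynomially good algorithm has regret at least $\Lambda-O(\sqrt{\Lambda G}+G\log(N/\delta))$. Here $G$ is a sum of inverse gaps, at most one per item. The bound holds for all $N$, $L$ and $T$, and it involves every slot.

(ii) We give an algorithm, CLIMB, with regret at most $\Lambda+O(\sqrt{\Lambda G}+G\log(N/\delta))$. It needs neither the horizon nor the reward function. Thus $\Lambda$ is the optimal regret, including its constant, whenever $\Lambda\gg G\log(N/\delta)$.

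(iii) We deduce how much of [1] can be strengthened. PIE($L$) can have linear regret for exponentially many rounds. CLIMB has a polynomial remainder, whose order is optimal for slowly decaying rewards. When $L\asymp\log T$, the ratio of the optimal regret to $c(\theta)\log T$ can be arbitrarily large or arbitrarily small. We also find the order of the regret of sorting evenly spaced items.

## 2. RELATED WORK

The model comes from [1] and, for position-independent rewards, from Kveton et al. [2]. Katariya et al. [3] handle position effects in a multiple-click model by applying the analysis of [2] to each prefix of the list. That method charges a $\log T$ term to every slot at which the reward drops, so it does not recover $c(\theta)$. Vial et al. [4] obtain nearly tight worst-case bounds for position-independent rewards. To our knowledge, no earlier result gives the instance-dependent constant for position-dependent rewards when $L$ grows like $\log T$.

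The constant $c(\theta)$ is an instance of the Graves–Lai bound [5], and such bounds are known to take effect late. Garivier et al. [6] prove finite-time lower bounds for ordinary bandits. Wagenmaker and Foster [7] study the remainder needed to approach the Graves–Lai constant in general models. Here we identify the quantity that replaces $c(\theta)\log T$ before the asymptotic regime begins.

The closest idea is due to Degenne et al. [8]. In an ordinary bandit with free observations arriving at rate $\epsilon$, they show that $\log(1/\epsilon)$ replaces $\log T$, with bounds matching up to constants and doubly logarithmic terms. We borrow their device of applying a change of measure at a time when cheap observations are still scarce. Our class of algorithms is a looser version of their sub-logarithmic class. Hou et al. [9] study a related model with an initial budget of free exploration. In a ranked list there are $L$ sources of observations, each with an unknown rate and price, and the loss from a mistake also depends on the slot.

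CLIMB uses a variant of the KL-UCB index [10]. It takes from PIE the idea of inserting a single challenger into a list of leaders.

## 3. SYSTEM MODEL

### 3.1 Items and Feedback

We use the single-topic model of [1, Section 4], with $N\ge2$ items and $1\le L\le N$ slots. In each round, item $i$ is relevant with unknown probability $\theta_i$, independently across items and rounds. The algorithm displays a list $u$ of $L$ distinct items. Slot $l$ is *reached* if the items before it are irrelevant. In that case the relevance of $u_l$ is *observed*.

For the analysis, label the items so that $\theta_1\ge\dots\ge\theta_N$. Ties are allowed. Let $\delta=\delta(\theta)$ be the smallest nonzero difference between two coordinates, or $1$ if there is none. For $l\le L+1$, define
$$P_l(u)=\prod_{k<l}(1-\theta_{u_k}),\qquad p_l=\prod_{k<l}(1-\theta_k),\qquad H_l=\log(1/p_l).$$
Every list satisfies $P_l(u)\ge p_l$.

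### 3.2 Rewards and Regret

A click in slot $l$ earns $r(l)$. Put $r(L+1)=0$ and $\Delta_l=r(l)-r(l+1)$. The expected loss of $u$ against the optimal list $(1,\dots,L)$ is
$$\mathrm{gap}(u)=\sum_{k=1}^L\Delta_k\,(P_{k+1}(u)-p_{k+1}).\tag{1}$$
The regret $R^\pi_\theta(T)$ is the expected sum of these losses over $T$ rounds. We make two assumptions.

**(A1)** The reward is convex: $1=\Delta_1\ge\Delta_2\ge\dots\ge\Delta_L>0$.

**(A2)** $\theta\in\Theta_\kappa=[\kappa,1-\kappa]^N$ for a fixed $\kappa\in(0,1/2)$.

Setting $\Delta_1=1$ only fixes the unit. Dividing by $r(1)$ gives rewards in $[0,1]$, as in [1]. Up to scale, (A1) covers the reward $2^{1-l}$ used there. It also covers the *search-length reward* $\Delta_l\equiv1$, whose regret is the excess number of irrelevant items read.

Assumption (A1) falls under Case 1 of [1], where the asymptotic constant is
$$c(\theta)=\Delta_L\sum_{i:\theta_i<\theta_L}\frac{\theta_L-\theta_i}{I(\theta_i,\theta_L)},$$
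and $I$ is the Bernoulli Kullback–Leibler divergence.

A finite-time lower bound requires a finite-time version of uniform goodness. An algorithm $\pi$ is **polynomially good with exponent $a$** if
$$R^\pi_\lambda(n)\le\big(N\log n/\delta(\lambda)\big)^a\qquad\text{for all }\lambda\in\Theta_{\kappa/2},\ n\ge3.$$

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\kappa$ and, in lower bounds, on $a$.

Write $I^+(x,q)=I(x,q)\mathbf 1\{x<q\}$. We use Pinsker's inequality $I(x,q)\ge2(x-q)^2$, and $I(x,q)\lesssim(x-q)^2$ for $q\in[\kappa,1-\kappa]$. Since $\partial_qI^+(x,q)\le1/(1-q)$, we also have
$$I^+(x,q+\xi)\le I^+(x,q)+2\xi/\kappa\qquad(q\le1-\kappa,\ 0\le\xi\le\kappa/2).\tag{2}$$

## 4. REGRET AT EVERY LIST LENGTH

### 4.1 Regret Lower Bound

For $m\le L$, let $g_{im}=(\theta_m-\theta_i)_+$. Call the pair $(i,m)$ *inferior* if $g_{im}>0$. Sums over $(i,m)$ run over inferior pairs. The bound has three ingredients.

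*The price of an observation.* Inserting item $i$ at slot $m$ of the optimal list costs, per observation of $i$,
$$y_{im}=\sum_{k=m}^L\Delta_k\frac{p_k}{p_m}\,g_{ik}.$$
Put $y_{i,L+1}=0$ and $d_{im}=y_{im}-y_{i,m+1}$. Lemma 1 shows that $d_{im}\ge0$.

*The number of observations needed.* By time $e^s$, slot $l$ has mattered in about $e^{s-H_l}$ rounds. The sample size needed by then to exclude $i$ from the first $m$ slots is
$$\nu_{im}(s)=\max_{l\le m}\frac{(s-H_l)_+}{I(\theta_i,\theta_l)}.$$

*The time at which a cheaper slot becomes usable.* Slots beyond $m$ supply almost nothing before time $e^{H_{m+1}}$. Accordingly, set
$$s_m=\min(\log T,H_{m+1})\ \ (m<L),\qquad s_L=\log T,\qquad \nu_{im}=\nu_{im}(s_m).$$

We define
$$\boxed{\ \Lambda=\Lambda(\theta,T)=\sum_{(i,m)}d_{im}\,\nu_{im}.\ }$$

For each item with $\theta_i<\theta_1$, let $\delta_i$ be the smallest positive $g_{im}$. The error terms are expressed through
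$$G=\sum_{i:\theta_i<\theta_1}\frac1{\delta_i},\quad D=\log\frac N\delta,\quad D_m=D+\log(1+s_m),\quad \mathcal E=\sqrt{\Lambda G}+GD.$$
Finally, $S_{im}$ denotes the expected number of observations of item $i$ in slots $1,\dots,m$ during the first $T$ rounds. We set $S_{i0}=\nu_{i0}=0$.

**THEOREM 1.** *Assume (A1) and (A2), and let $\pi$ be polynomially good. For every $T\ge1$ and every inferior pair,*
$$S_{im}\ge\nu_{im}-O\!\left(\frac{D_m+\log(1/\Delta_m)}{g_{im}^2}\right).\tag{3}$$
*Consequently, $R^\pi_\theta(T)\ge\Lambda(\theta,T)-O(\mathcal E)$.*

### 4.2 A Matching Algorithm

Let $t_i$ be the current number of observations of item $i$, and $\hat\theta_{i,t}$ the mean of its first $t$ observations. Its index at level $f$ is
$$b_i(f)=\max\{q\in[0,1]:\ tI^+(\hat\theta_{i,t},q)\le f+2\log t\ \text{ for all }1\le t\le t_i\}.$$
The index is nondecreasing in $f$. For fixed $f$, it never increases with time.

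Each slot has its own clock $v_l$, equal to one plus the number of earlier rounds that reached slot $l$. Time is divided into epochs $h=1,2,\dots$ In epoch $h$, with $W_h=(Nh)^8$, slot $l$ uses three levels:
$$f_l^-=\log(v_lW_h),\qquad f_l=\log(v_lW_h^2),\qquad f_l^+=\log(v_lW_h^3).$$

---

**Algorithm CLIMB**

At the start of epoch $h$, declare every pair $(j,l)$ *open*. For $m=L,L-1,\dots,1$, and within each $m$ for $i=1,\dots,N$, play a *block* $(m,i)$ of $2^h$ rounds. In each round of this block:

1. For each $l$, let $B_l$ be the $l$-th largest of $b_1(f_l^-),\dots,b_N(f_l^-)$. Close every pair $(j,l)$ with $b_j(f_l^+)<B_l$.
2. Fill slots $l=1,\dots,L$ in order. If $l=m$, item $i$ is unused, and some pair $(i,k)$ with $k<m$ is open, *force* $i$ into slot $l$. Otherwise choose the unused item $j$ with the largest $b_j(f_l)$.

---

An open pair $(i,l)$ indicates that item $i$ may soon win slot $l$ by its index. The algorithm tries to collect the necessary samples in advance, starting from the cheapest slot. If that slot is reached too rarely, the item climbs to the next one.

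**THEOREM 2.** *Assume (A1) and (A2). CLIMB is polynomially good with an exponent depending only on $\kappa$. For every $T\ge1$, its regret is at most $\Lambda(\theta,T)+O(\mathcal E)$.*

### 4.3 Proofs: Lower Bound

#### 4.3.1 Preliminaries

The first lemma converts observation counts into regret. It applies to arbitrary lists, which may contain many misplaced items.

**LEMMA 1.** *We have $d_{im}\ge0$ and $y_{im}\le\Delta_mg_{im}/\kappa$. For every algorithm,*
$$\sum_{(i,m)}d_{im}S_{im}\ \le\ R^\pi_\theta(T)\ \le\ \sum_{(i,m)}d_{im}S_{im}+\kappa^{-4}\sum_{(i,m):\,m<L}d_{im}(S_{im}-S_{i,m-1}).$$

*Proof.* Fix $i$. Put $\varphi_k=\Delta_k(1-\theta_i/\theta_k)_+$ and $\varphi_{L+1}=0$. By (A1), this sequence is nonincreasing. Let $J$ be the click position in the optimal list, with $J=L+1$ if there is no click. Then
$$y_{im}=\mathbb E[\varphi_J\mid J\ge m],\qquad d_{im}=\theta_m\,\mathbb E[\varphi_m-\varphi_J\mid J>m].\tag{4}$$
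This gives the first two claims.

*Left inequality.* Let $u^{(l)}$ agree with $u$ in the first $l$ slots and continue with the best remaining items in decreasing order. Thus $u^{(0)}$ is optimal and $u^{(L)}=u$.

Fix $l$ and put $i=u_l$. Let $\sigma_l\ge\sigma_{l+1}\ge\dots$ be the relevance probabilities of the items outside $\{u_1,\dots,u_{l-1}\}$. Then $\sigma_k\ge\theta_k$, and (1) gives
$$\mathrm{gap}(u^{(l)})-\mathrm{gap}(u^{(l-1)})=P_l(u)\sum_{k=l}^L\Delta_k(\sigma_k-\theta_i)_+\prod_{j=l}^{k-1}(1-\sigma_j).$$
Since $\Delta_k(\sigma_k-\theta_i)_+\ge\sigma_k\varphi_k$, the sum is at least $\mathbb E\varphi_{J'}$, where $J'$ is the first click from slot $l$ onward under $\sigma$. The variable $J'$ is stochastically smaller than $J$ given $J\ge l$, so the sum is at least $y_{il}$. Telescoping yields
$$\mathrm{gap}(u)\ge\sum_lP_l(u)\,y_{u_ll}.$$
Summing over rounds gives $R^\pi_\theta(T)\ge\sum y_{im}(S_{im}-S_{i,m-1})=\sum d_{im}S_{im}$.

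*Right inequality.* Replacing the factors of a product one at a time gives
$$P_{k+1}(u)-p_{k+1}=\sum_{l\le k}P_l(u)(\theta_l-\theta_{u_l})\frac{p_{k+1}}{p_{l+1}}.$$
Hence $\mathrm{gap}(u)\le\sum_lP_l(u)z_{u_ll}$, where $z_{im}=g_{im}\sum_{k=m}^L\Delta_kp_{k+1}/p_{m+1}$. We have $z_{iL}=y_{iL}$, and
$$z_{im}-y_{im}=\sum_{k=m+1}^L\Delta_k\frac{p_k}{p_m}\Big[g_{im}\frac{1-\theta_k}{1-\theta_m}-g_{ik}\Big].$$
If $g_{ik}>0$, the bracket equals $(g_{im}-g_{ik})(1-\theta_i)/(1-\theta_m)$. Whether or not $g_{ik}$ vanishes, the bracket is therefore at most $(g_{im}-g_{ik})/\kappa$. The same two cases give $\varphi_m-\varphi_k\ge\kappa\Delta_k(g_{im}-g_{ik})$. By (4),
$$d_{im}\ge\kappa^3\sum_{k=m+1}^L\Delta_k\frac{p_k}{p_m}(g_{im}-g_{ik})\ge\kappa^4(z_{im}-y_{im}).$$
Summing over rounds completes the proof. □

**LEMMA 2.** *Let $\varepsilon_{im}=\sqrt{\nu_{im}}/g_{im}+D/g_{im}^2$. Then:*

(a) $D_m/g_{im}^2\lesssim\varepsilon_{im}$, *and* $D_m\lesssim D$ *for* $m<L$;

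(b) $\sum_{(i,m)}d_{im}\big(\varepsilon_{im}+\log(1/\Delta_m)/g_{im}^2\big)\lesssim\mathcal E$;

(c) $0\le\nu_{im}-\nu_{i,m-1}\lesssim1/g_{im}^2$ *for* $m<L$.

*Proof.* (a) For $m<L$, we have $s_m\le H_L\le N\log(1/\kappa)$. For $m=L$,
$$\log(1+\log T)\le\log(1+H_L)+\sqrt{(\log T-H_L)_+}\lesssim D+g_{iL}\sqrt{\nu_{iL}}.$$

(b) If $x\in[y_{i,m+1},y_{im}]$, Lemma 1 gives $g_{im}\ge\max(\kappa x,\delta_i)$ and $\Delta_m\ge\kappa x$. Therefore
$$\sum_m\frac{d_{im}}{g_{im}^2}\le\int_0^{1/\kappa}\frac{dx}{\max(\kappa x,\delta_i)^2}\lesssim\frac1{\delta_i},$$
$$\sum_m\frac{d_{im}\log(1/\Delta_m)}{g_{im}^2}\le\int_0^{1/\kappa}\frac{\log(1/(\kappa x))\,dx}{\max(\kappa x,\delta_i)^2}\lesssim\frac D{\delta_i}.$$
Sum over $i$. The Cauchy–Schwarz inequality then gives $\sum d_{im}\sqrt{\nu_{im}}/g_{im}\lesssim\sqrt{\Lambda G}$.

(c) With $s_0=0$, both $s_m-s_{m-1}$ and $(s_m-H_m)_+$ lie in $[0,\log(1/\kappa)]$. Also $I(\theta_i,\theta_l)\ge2g_{im}^2$ for $l\le m$. □

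#### 4.3.2 Proof of Theorem 1

Fix an inferior pair. Write $g=g_{im}$, $s=s_m$ and $D'=D_m+\log(1/\Delta_m)$. Let $t_i(n)$ count the observations of $i$ in the first $n$ rounds.

*Step 1: samples are needed early.* We claim that, for $3\le n\le e^s$,
$$\mathbb E_\theta t_i(n)\ge\nu_{im}-O\big((s-\log n+D')/g^2\big).\tag{5}$$
Take $l\le m$ and $\xi=\kappa\delta^2/(2+2s)$. Obtain $\lambda$ from $\theta$ by changing coordinate $i$ to $\theta_l+\xi$. Then $\lambda\in\Theta_{\kappa/2}$ and $\delta(\lambda)=\xi$. Polynomial goodness gives $R^\pi_\theta(n)+R^\pi_\lambda(n)\le e^{O(D')}$.

Consider the term $k=l$ of (1). Under $\theta$, a list with $i$ in its first $l$ slots loses at least $\Delta_lp_l(\theta_l-\theta_i)\ge\Delta_mp_l\xi$. Under $\lambda$, a list without $i$ in these slots loses at least $\Delta_lp_l(\lambda_i-\theta_l)\ge\Delta_mp_l\xi$.

The Bretagnolle–Huber inequality [11, Theorem 14.2] states that $\mathbb P(\mathcal A)+\mathbb Q(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$. Apply it to the event that $i$ is in the first $l$ slots in at least $n/2$ rounds. By the chain rule, the divergence between the two histories is $\mathbb E_\theta t_i(n)\,I(\theta_i,\lambda_i)$. Hence
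$$R^\pi_\theta(n)+R^\pi_\lambda(n)\ge\tfrac14n\Delta_mp_l\xi\,\exp\big(-\mathbb E_\theta t_i(n)I(\theta_i,\lambda_i)\big).$$
By (2), $I(\theta_i,\lambda_i)\le(1+\frac1{1+s})I(\theta_i,\theta_l)$. Since $\log n\le s$, it follows that
$$\mathbb E_\theta t_i(n)\,I(\theta_i,\theta_l)\ge\log n-H_l-O(D').$$
Dividing by $I(\theta_i,\theta_l)\ge2g^2$ and maximizing over $l$ proves (5).

For $m=L$, taking $n=T$ gives (3). The cases $T<3$ are trivial.

*Step 2: early samples cannot come from deeper slots.* Let $m<L$ and $w=\lceil KD'\rceil$, for a large constant $K$. If $s\le w\log(1/\kappa)+2$, then $\nu_{im}\lesssim D'/g^2$ and (3) is trivial.

Otherwise, $k=m-w\ge1$, because $s\le m\log(1/\kappa)$. Put $n=\lfloor\kappa^we^s\rfloor$, so that $3\le n\le T$. From $p_{m+1}\ge\kappa^wp_{k+1}$ and $e^s\le1/p_{m+1}$ we get $np_{k+1}\le1$.

Every list satisfies $P_{m+1}(u)\le(1-\kappa)^wP_{k+1}(u)$. By (1), the expected number of rounds up to $n$ that reach slot $m+1$ is therefore at most
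$$(1-\kappa)^w\big(np_{k+1}+R^\pi_\theta(n)/\Delta_k\big)\le(1-\kappa)^we^{O(D')}\le1,$$
once $K$ is large. Thus $S_{im}\ge\mathbb E_\theta t_i(n)-1$. Since $s-\log n\lesssim D'$, inequality (5) gives (3).

The regret bound follows from (3) and Lemmas 1 and 2. □

### 4.4 Proof: Regret Upper Bound for CLIMB

#### 4.4.1 Preliminaries

We generate the successive observations of each item from an infinite i.i.d. sequence. Epoch $h$ ends at round $n_h=NL(2^{h+1}-2)$. Let $V_l(h)$ be the value of $v_l$ after that round, and put
$$Z_h=Nh/\delta,\qquad F_h=\log(n_hW_h^3)\lesssim h+\log N.$$
All levels used in the first $h$ epochs are at most $F_h$.

For an inferior pair and $s,x\ge0$, define
$$\tau_{im}(s,x)=\min\{t\ge1:\ tI^+(\hat\theta_{i,t},\theta_l)>(s-H_l)_++x+2\log t\ \text{ for all }l\le m\}.$$
Lemma 5 in the Appendix bounds its $L^2$ norm. In particular,
$$\|\tau_{im}(0,F_h)\|_2\lesssim(h+D)/g_{im}^2.\tag{6}$$

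Call a round *faulty* if $b_j(f_l^-)<\theta_j$ for some item $j$ and some slot $l$ reached in that round. Call it *regular* otherwise.

**LEMMA 3.** *Under CLIMB:*

(a) *The expected number of faulty rounds in epoch $h$ is $O(h^{-5})$.*

(b) *Let $(i,m)$ be inferior. Among the regular rounds in which $f_l^+\le(s-H_l)_++x$ for all $l\le m$, at most $\tau_{im}(s,x)$ observe $i$ in the first $m$ slots.*

(c) *The expected number of observations at inferior pairs in the first $h$ epochs is $O(Z_h^3)$. Moreover, $\mathbb EV_l(h)\le n_hp_l+O(Z_h^3)$.*

*Proof.* (a) By Chernoff's bound, the probability that $b_j(f)$ ever falls below $\theta_j$ is at most $\sum_te^{-f}t^{-2}\le2e^{-f}$. For each $l$ and $v$, at most one round reaches slot $l$ with $v_l=v$. The expectation is thus at most $\sum_{v\le n_h}2NL/(vW_h)\lesssim h^{-5}$.

(b) Suppose that $i$ is observed in slot $k\le m$ of a regular round. If it was chosen by its index, one of the items $1,\dots,k$ was still available, so
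$$b_i(f_k)\ge\theta_k.\tag{7}$$
If it was forced, some pair $(i,l)$ with $l<k$ was open, so $b_i(f_l^+)\ge B_l\ge\theta_l$. In both cases $b_i(f_l^+)\ge\theta_l$ for some $l\le m$. This requires $t_i<\tau_{im}(s,x)$, and each observation increases $t_i$.

(c) By (a), (b) and (6), the first expectation is $O(N(h+D)/\delta^2)=O(Z_h^3)$. If no slot before $l$ forms an inferior pair with its item, then $P_l(u)\le p_l$. Otherwise, reaching slot $l$ entails an observation at an inferior pair. This gives the second bound. □

The next lemma shows that exploration leaves the first $m$ slots once slot $m+1$ is reached often enough.

**LEMMA 4.** *There is a constant $A$, depending only on $\kappa$, with the following property. Let $(i,m)$ be inferior with $m<L$, and suppose that $2^hp_{m+1}\ge Z_h^A$. Consider the period from the end of block $(m+1,i)$ of epoch $h$ to the end of the same block of epoch $h+1$. With probability $1-O(h^{-5})$, no regular round of this period observes $i$ in the first $m$ slots.*

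*Proof.* Write $Z=Z_h\ge2$ and $F=F_{h+1}\lesssim Z$. Set
$$t^\circ=Z^8,\qquad\xi=\kappa/(2t^\circ),\qquad t^*=\lceil KZ^{17}\rceil,$$
where the constant $K$ ensures that $t^*\xi^2/2\ge F+2\log t^*$. Choose $A\ge3$ so that $Z^A/8>Nt^*+t^\circ+1$. The hypothesis then implies $h\ge3$. Consider five events.

- **(E1)** Epoch $h$ has no faulty round.
- **(E2)** For every $l\le m+1$, each block of epochs $h-2,h-1,h$ has at least $2^{h-3}p_l$ rounds that reach slot $l$.
- **(E3)** For every $l\le m$, $\ 3V_l(h+1)W_{h+1}^2\le V_l(h-2)W_{h-1}^3$.
- **(E4)** $\tau_{im}(0,F)\le t^\circ$.
- **(E5)** $\hat\theta_{j,t^*}\le\theta_j+\xi/2$ for every item $j$.

Event (E1) fails with probability $O(h^{-5})$, by Lemma 3(a). Each round reaches slot $l$ with conditional probability at least $p_l$, so (E2) fails with probability at most $3N^3e^{-Z^A/32}$.

On (E2) we have $V_l(h-2)\ge2^{h-3}p_l$, while Lemma 3(c) gives $\mathbb EV_l(h+1)\lesssim N^22^hp_l$. By Markov's inequality, (E2) holds and (E3) fails with probability $O(N^3/W_h)$.

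Event (E4) fails with probability $O(Z^{-5})$, by (6) and Markov's inequality. Event (E5) fails with probability at most $Ne^{-F}$, by Hoeffding's inequality. All these bounds are $O(h^{-5})$, so assume from now on that the five events hold.

By (E3), with extrema taken over the rounds of epochs $h-1,h,h+1$,
$$\max f_l^-\le\min f_l,\qquad\max f_l+1\le\min f_l^+\qquad(l\le m).\tag{8}$$

*The thresholds are accurate.* Fix $l\le m$ and consider block $(1,1)$ of epoch $h-1$, in which nothing is forced. Suppose that a round of this block reaches slot $l$, and that the $l$-th largest index at level $f_l$ exceeds $\theta_l+\xi$. Since $f_1\ge\dots\ge f_l$, each of the first $l$ displayed items then has $b_j(F)>\theta_l+\xi$. One of them has $\theta_j\le\theta_l$, and it is observed.

By (E5) and Pinsker's inequality, $b_j(F)\le\theta_j+\xi$ as soon as $t_j\ge t^*$. There are therefore at most $Nt^*$ such rounds. By (E2), the block contains a round in which the $l$-th largest index at level $f_l$ is at most $\theta_l+\xi$. Monotonicity of the indices and (8) give
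$$B_l\le\theta_l+\xi\quad\text{throughout epoch }h.\tag{9}$$

*The pairs close in time.* Suppose that some pair $(i,l)$ with $l\le m$ stays open through block $(m+1,i)$ of epoch $h$. Then every round of this block that reaches slot $m+1$ observes $i$. By (E2), one of these rounds starts with $t_i\ge t^\circ$. In that round, (E4) and (E1) give $b_i(f_l^+)<\theta_l\le B_l$, so the pair closes. This is a contradiction.

Hence all these pairs are closed when the period starts. The blocks of epoch $h+1$ that lie in the period force items only into slots beyond $m$. So $i$ is never forced into the first $m$ slots during the period.

*The index stays low.* When $(i,l)$ closes, (9) gives some $t\le t_i$ with
$$tI^+(\hat\theta_{i,t},\theta_l+\xi)>f_l^++2\log t.$$
If $t>t^\circ$, then $b_i(F)<\theta_l$ from that time on, by (E4). If $t\le t^\circ$, then (2) gives
$$tI^+(\hat\theta_{i,t},\theta_l)>f_l^+-1+2\log t.$$
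In either case, by (8), we have $b_i(f_l)<\theta_l$ until the end of epoch $h+1$. By (7), no regular round of the period observes $i$ in slot $l$ through an index choice. □

#### 4.4.2 Proof of Theorem 2

By Lemma 1, regret is at most a constant times the expected number of observations at inferior pairs. Round $n\ge3$ lies in an epoch $h\lesssim\log n$. Lemma 3(c), applied with $\kappa/2$ in place of $\kappa$, therefore shows that CLIMB is polynomially good.

We next show that every inferior pair satisfies
$$S_{im}\le\nu_{im}+O(\varepsilon_{im}).\tag{10}$$
Write $g=g_{im}$. Faulty rounds contribute $O(1)$ in total.

*Late rounds.* Let $m<L$. Since $H_{m+1}\lesssim N$, there is an integer $h_m$ with $h_m\log2\le H_{m+1}+O(D)$ such that Lemma 4 applies to every $h\ge h_m$. The corresponding periods cover all rounds after epoch $h_m$.

When the conclusion of Lemma 4 fails, the regular rounds of that period contribute at most $\tau_{im}(0,F_{h+1})$, by Lemma 3(b). By (6) and Cauchy–Schwarz, the total expected contribution is at most a constant times
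$$\sum_{h\ge1}h^{-5/2}(h+D)/g^2\lesssim D/g^2.$$

*Early rounds.* Let $h$ be the epoch containing round $T$. If $m<L$, replace $h$ by $\min(h,h_m)$. Then $\log n_h\le s_m+O(D)$ and $\log Z_h\lesssim D_m$. Lemma 3(c) gives
$$\mathbb EV_l(h)\le\exp\big((s_m-H_l)_++O(D_m)\big).$$
With probability at least $1-h^{-2}$, we have $V_l(h)\le Nh^2\,\mathbb EV_l(h)$ for all $l\le m$. On this event, $f_l^+\le(s_m-H_l)_++x$ throughout the first $h$ epochs, for a deterministic $x=O(D_m)$.

By Lemma 3(b), the regular rounds of these epochs contribute at most
$$\mathbb E\tau_{im}(s_m,x)+h^{-1}\|\tau_{im}(0,F_h)\|_2\le\nu_{im}+O\big(\sqrt{\nu_{im}}/g+D_m/g^2\big),$$
where we used Lemma 5. Together with Lemma 2(a), this proves (10).

*From counts to regret.* CLIMB does not use $r$, so its counts are the same as under the search-length reward. We may thus apply (3) to CLIMB with $\Delta_l\equiv1$. For $m<L$, this gives $S_{i,m-1}\ge\nu_{i,m-1}-O(D/g_{im}^2)$. With (10) and Lemma 2(c), we obtain $S_{im}-S_{i,m-1}\lesssim\varepsilon_{im}$. Lemmas 1 and 2(b) now yield
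$$R^{\mathrm{CLIMB}}_\theta(T)\le\Lambda+O\Big(\sum_{(i,m)}d_{im}\varepsilon_{im}\Big)\le\Lambda+O(\mathcal E).\qquad\square$$

## 5. HOW FAR THE ASYMPTOTIC GUARANTEE CAN BE IMPROVED

### 5.1 Exploring Only in the Last Slot

The exponential remainder in [1, Theorem 2] reflects the actual behaviour of PIE($L$). That algorithm always fills its first $L-1$ slots with the items of largest empirical mean. An unobserved item has empirical mean zero.

**PROPOSITION 1.** *Assume (A1). Let $L\ge2$, $N\ge8L$, $T\le N2^{L-3}$ and $\theta\in[1/2,5/8]^N$. For any tie-breaking rule that does not use the unknown parameter, one coordinate of $\theta$ can be raised to $3/4$ so that PIE($L$) has regret at least $T/16$.*

*Proof.* Under $\theta$, the expected number of observations in slot $L$ is at most $T2^{1-L}\le N/4$.

An item that has never been clicked can occupy an earlier slot only while fewer than $L-1$ items have been clicked. Each such observation produces a newly clicked item with probability at least $1/2$. The expected number of these observations is therefore at most $2(L-1)\le N/4$.

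Every first observation of an item is of one of these two types. Hence some item $i$ remains unobserved with probability at least $1/2$. This probability does not change when $\theta_i$ is raised to $3/4$. On that event, $i$ never occupies slot 1, and each round loses at least $1/8$. □

Take $N=8L$ and evenly spaced probabilities. At $T=L2^L$, the regret is then exponential in $L$, while $1/\delta$ and $c(\theta)\log T$ are polynomial in $L$. CLIMB avoids this behaviour.

**COROLLARY 1.** *Under (A1) and (A2),*
$$c(\theta)(\log T-H_L)\le\Lambda\le c(\theta)\log T+O(r(1)G).$$
*For all $T\ge1$ and $\epsilon\in(0,1]$, the regret of CLIMB is at most*
$$(1+\epsilon)\,c(\theta)\log T+O\big((r(1)+D+1/\epsilon)\,G\big).$$

*Proof.* The terms with $m=L$ give the left inequality. Summation by parts gives
$$\Lambda=\sum_{(i,m)}y_{im}(\nu_{im}-\nu_{i,m-1}).\tag{11}$$
The terms with $m=L$ in (11) total at most $c(\theta)\log T$. Each other term is $O(\Delta_m/\delta_i)$, by Lemmas 1 and 2(c). Finally, apply Theorem 2 and bound $O(\sqrt{\Lambda G})$ by $\epsilon\Lambda+O(G/\epsilon)$. □

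### 5.2 Lists of Length Proportional to log T

Fix $1>\alpha>\beta>\gamma>0$ and $x>0$, and put $\rho=\log(1/(1-\alpha))$. Let $L\to\infty$ with $N=2L$ and $T=\lceil e^{x\rho L}\rceil$. Constants may now depend on these fixed parameters.

We say that the *optimal regret is asymptotic to* $X$ if every polynomially good algorithm with a fixed exponent has regret at least $(1-o(1))X$, and CLIMB has regret at most $(1+o(1))X$.

**PROPOSITION 2.** *Let $L$ items have probability $\alpha$, and the other $L$ items probability $\beta$.*

(a) *For the search-length reward, the optimal regret is asymptotic to*
$$\Big[1+\Big(\frac1\alpha-1\Big)\min\Big(1,\frac1x\Big)\Big]\,c(\theta)\log T.$$

(b) *Let $x=1$, and take any rewards satisfying (A1) with $r(1)/\log L\to\infty$. For fixed $0<\epsilon<1/\alpha-1$, every polynomially good algorithm with a fixed exponent has regret at least $(1+\epsilon)c(\theta)\log T+\Omega(r(1)G)$.*

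*Proof.* For $i>L$, we have
$$\nu_{im}=\frac{s_m}{I(\beta,\alpha)},\qquad y_{im}=(\alpha-\beta)\sum_{k=m}^L\Delta_k(1-\alpha)^{k-m},$$
with $s_m=\min(\log T,m\rho)$ for $m<L$. Put $M=L(\alpha-\beta)/I(\beta,\alpha)$, so that $c(\theta)=M\Delta_L$ and $M\asymp G$. In both parts, $D\asymp\log L$, and Corollary 1 gives $\Lambda\lesssim r(1)G$. Hence $\mathcal E=o(r(1)G)$.

(a) Here $y_{im}=(\alpha-\beta)(1-(1-\alpha)^{L-m+1})/\alpha$. By (11),
$$\Lambda=M\Big[\frac{\min(x,1)\rho L}{\alpha}+(x-1)_+\rho L+O(1)\Big].$$
Theorems 1 and 2 give the claim.

(b) Every increment $s_m-s_{m-1}$ is at least $\rho$. By (11),
$$\Lambda\ge\frac{M\rho}\alpha\sum_{k=1}^L\Delta_k\big(1-(1-\alpha)^k\big)\ge\frac{M\rho}\alpha\Big(r(1)-\frac1\alpha\Big).$$
Since $L\Delta_L\le r(1)$, we have $c(\theta)\log T\le M(\rho\,r(1)+O(1))$. Now apply Theorem 1. □

By part (a), the optimal regret exceeds $c(\theta)\log T$ by the factor $1/\alpha$ at horizons exponential in $L$. This factor can be arbitrarily large. By part (b), the term $r(1)G$ in Corollary 1 cannot be reduced in order for slowly decaying rewards. The next instance shows that $c(\theta)\log T$ can also be far too large.

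**PROPOSITION 3.** *Let $L-1$ items have probability $\alpha$, one item probability $\beta$, and $L$ items probability $\gamma$. For the search-length reward and $x\le1$, the optimal regret is asymptotic to*
$$\frac{(\alpha-\gamma)\,I(\gamma,\beta)}{\alpha\,(\beta-\gamma)\,I(\gamma,\alpha)}\;c(\theta)\log T.$$
*The prefactor tends to $0$ as $\gamma\uparrow\beta$.*

*Proof.* Item $L$ contributes $O(L)$ to $\Lambda$. For $i>L$ and $m<L$,
$$\nu_{im}=\frac{s_m}{I(\gamma,\alpha)},\qquad y_{im}=\frac{\alpha-\gamma}\alpha+O\big((1-\alpha)^{L-m}\big).$$
Since $\log T\le H_L+O(1)$, we also have $\nu_{iL}-\nu_{i,L-1}=O(1)$. By (11),
$$\Lambda=\frac{L(\alpha-\gamma)\log T}{\alpha I(\gamma,\alpha)}+O(L).$$
Here $\mathcal E=o(L^2)$ and $c(\theta)=L(\beta-\gamma)/I(\gamma,\beta)$. Theorems 1 and 2 give the formula. The limit follows from $I(\gamma,\beta)=O((\beta-\gamma)^2)$. □

### 5.3 Sorting All the Items

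When $L=N$, only the order has to be learned, and $c(\theta)=0$.

**PROPOSITION 4.** *Let $L=N$, take the search-length reward, and let the $\theta_i$ be evenly spaced from $\alpha$ down to $\beta$. CLIMB has regret $O(N^2\log N)$ at every horizon. As $N\to\infty$, every polynomially good algorithm with a fixed exponent has regret $\Omega(N^2\log N)$ for all $T\ge e^{H_N}$.*

*Proof.* The inferior pairs are those with $k=i-m\ge1$, and $g_{im}\asymp k/N$. In (4), we have $1/N\lesssim\varphi_m-\varphi_J\lesssim(J-m)/N$ whenever $J>m$. Since $\mathbb E[J-m\mid J>m]\le1/\kappa$, it follows that $d_{im}\asymp1/N$. Also,
$$\nu_{im}\lesssim N^2\max_{l\le m}\frac{m+1-l}{(i-l)^2}\le\frac{N^2}k.$$
Thus $\Lambda\lesssim N^2\log N$. As $G\asymp N^2$ and $D\asymp\log N$, Theorem 2 gives the upper bound.

Now let $T\ge e^{H_N}$, $i>N/2$ and $k\le N/4$. Choosing $l=m+1-k$ shows that $\nu_{im}\gtrsim N^2/k$. The error in (3) is $O(N^2\log N/k^2)$. Hence $S_{im}\gtrsim N^2/k$ for $K\log N\le k\le N/4$, where $K$ is a large constant. Summing over these pairs in Lemma 1 gives the lower bound. □

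## 6. CONCLUSION

For convex rewards and relevance probabilities bounded away from 0 and 1, the best regret among polynomially good algorithms is $\Lambda(\theta,T)$, up to $O(\sqrt{\Lambda G}+G\log(N/\delta))$. For a fixed list length and $T\to\infty$, this recovers the constant of [1]. For long lists, two further effects enter at leading order. Exploration must use expensive slots until cheaper ones are reached, and mistakes in deep slots need less evidence to exclude.

The bounds do not determine the leading constant when $\Lambda=O(G\log(N/\delta))$. This includes geometric rewards at moderate horizons, as well as the sorting problem of Proposition 4. Non-convex rewards and relevance probabilities that vanish with $L$ are not treated here.

## APPENDIX

### A. A SAMPLE-SIZE BOUND

**LEMMA 5.** *Let $(i,m)$ be inferior and $s,x\ge0$. With $g=g_{im}$ and $\nu=\nu_{im}(s)$,*
$$\|\tau_{im}(s,x)\|_2\le\nu+O\Big(\frac{\sqrt\nu}g+\frac{x+D+\log(1+s)}{g^2}\Big).$$

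*Proof.* Write $\tau=\tau_{im}(s,x)$. For $l\le m$, the function $I^+(\cdot,\theta_l)$ is convex. Its slope at $\theta_i$ is negative, with absolute value $O(g_{il})$. Moreover, $I(\theta_i,\theta_l)\ge2g\,g_{il}$. Hence, for a constant $K$,
$$I^+(\hat\theta_{i,t},\theta_l)\ge I(\theta_i,\theta_l)\big(1-K(\hat\theta_{i,t}-\theta_i)_+/g\big).$$
If $\tau>t$, the inequality defining $\tau$ fails at $t$ for some $l$. Therefore
$$t-Kt(\hat\theta_{i,t}-\theta_i)_+/g\le\nu+(x+2\log t)/(2g^2).$$
Put $Q=(2+\nu)/g^2$ and $t_0=\nu+1+(x+2\log Q)/g^2$. Using $\log t\le\log Q+t/Q$, we find that $\tau>t>t_0$ implies
$$Kt(\hat\theta_{i,t}-\theta_i)_+/g\ge\frac{1+\nu}{2+\nu}(t-t_0)\ge\frac{t-t_0}2.$$
Hoeffding's inequality gives
$$\mathbb P(\tau>t)\le\exp\Big(-\frac{g^2(t-t_0)^2}{2K^2t}\Big)\qquad(t>t_0).$$
Since $(t-t_0)^2/t\ge\frac12\min\{(t-t_0)^2/t_0,\ t-t_0\}$, integrating this tail yields
$$\|(\tau-t_0)_+\|_2\lesssim\sqrt{t_0}/g+1/g^2.$$
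Finally, $\nu\le s/(2g^2)$ and $g\ge\delta$ imply $\log Q\lesssim D+\log(1+s)$. Substituting the value of $t_0$ proves the lemma. □
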